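# The Exact Price of Sample-Path Feasibility in Stochastic Linear Bandits with Anytime Cumulative Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies stochastic linear bandits with $K$ anytime cumulative constraints and no safe action. We require the probability of a sample-path violation after round $\tau$ to be at most $e^{-(1-o(1))L_\tau}$, where $L_\tau\propto\tau^\alpha$ and $0<\alpha<1$. We show that the smallest regret compatible with this requirement is $(C^*+o(1))L_\tau$, where $C^*$ is the value of an explicit semi-infinite linear program.

When costs are seen before acting, the program buys the cheapest sufficient safety buffer, and $C^*\le 1/(2\delta^2)$ for every $K$, where $\delta$ is Slater's constant. When linear costs with Gaussian noise are seen after acting, the learner may also have to rehearse actions that the optimal solution never uses. The result holds for every $\alpha$ on nondegenerate instances. In the first model it holds on all instances when $\alpha>1/2$. In each model, one pessimistic-optimistic algorithm attains $C^*$ without knowing the instance, $\delta$, or a horizon.

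## 1 Introduction

Bandit algorithms that allocate beds, jobs or advertising budgets must respect operational limits, and those limits are checked on the trajectory that actually occurs. We ask how much reward must be given up to keep that trajectory feasible with a prescribed probability.

We use the framework of Liu, Li, Shi and Ying [1]. In round $t=1,2,\dots$, the learner sees an observation $Z(t)$ and takes an action $A(t)\in[J]$. It earns a reward with mean $r_{A(t)}(t)$ and incurs a cost vector $W(t)\in\mathbb R^K$ with mean $w_{A(t)}(t)$. There are two feedback models.

- **Model G (general costs, seen before acting).** The observation consists of a context $c(t)$ and the cost vectors $w_1(t),\dots,w_J(t)$, and its law is unknown. Here $r_j(t)=\langle\theta_*,\phi(c(t),j)\rangle$ and $W(t)=w_{A(t)}(t)$.
- **Model L (linear costs, seen after acting).** There is a single context, $r_j=\langle\theta_*,\phi_j\rangle$, and $w_j=M^\dagger\psi_j$ for an unknown $M\in\mathbb R^{d\times K}$. After acting, the learner sees $W(t)=w_{A(t)}+\xi(t)$, where $\xi(t)\sim N(0,I_K)$.

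Let $S(\tau)=\sum_{t\le\tau}W(t)$, and fix $L_\tau=L_1\tau^\alpha$ with $L_1>0$ and $0<\alpha<1$. The learner seeks small regret in every round, subject to

$$\mathbb P\big(S(t)\not\le0\text{ for some }t\ge\tau\big)\le e^{-(1-o(1))L_\tau}.\tag{1}$$

We call a policy *reliable* if (1) holds on every instance satisfying the assumptions of Section 3. The $o(1)$ may depend on the instance.

### Sample-path constraints

The anytime cumulative constraints of [1] are $\mathbb E[S(\tau)]\le0$. Corollary 1 of [1] adds that each constraint fails on the sample path in round $\tau$ with probability $O(e^{-\delta\sqrt\tau/(50K^2)})$. The accompanying regret bound contains a term of order $K^{0.75}\sqrt\tau/\delta$, so each unit of the exponent is charged about $K^{2.75}/\delta^2$ in regret.

Our question is what the true exchange rate is. The anytime form of the problem matters here, because a learner facing a single deadline can spend its reserves as the deadline approaches.

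### Main Contributions

We determine the exchange rate $C^*$ exactly, instance by instance and for any $K$. Theorem 1 gives an algorithm, and Theorem 2 gives a matching lower bound for all reliable policies.

In Model G, knowing the instance does not lower the price. In the worst case $C^*$ is asymptotic to $1/(2\delta^2)$ as $\delta\to0$, with no dependence on $K$. The power $\sqrt\tau$ in the exponent of [1] cannot be improved at regret $\tilde O(\sqrt\tau)$.

In Model L, uncertainty about the costs does raise the price. The action that would best stop a run of high costs may be absent from the optimal solution, and it can be trusted only as far as it has been tested. The optimal policy therefore runs *drills*: it plays such actions $\Theta(L_\tau)$ times, long after learning that they are suboptimal. For one constraint and unstructured costs, the price has a closed form (Corollary 2).

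### Related Work

For general constraints, [2] removed the need to know Slater's constant, and [3] obtained logarithmic regret with $\tilde O(\sqrt T)$ violation. Terminal constraints are met with high probability by tightening in [4]. Sample-path budgets with replenishment are studied in [5, 6], where the learner has a null action or can decline a request; [6] uses logarithmic safety buffers. The survival bandit problem [7] concerns the probability of ruin from a given initial budget. For a given storage capacity, [8] finds the exponent of stockouts and overflows up to constants. Tails of the regret itself are traded against its mean in [9]. To our knowledge, the regret needed for a prescribed violation exponent has not been determined before.

Several of our tools are borrowed.

- The primal-dual core of the algorithm is that of [1], and the attraction of queues to Lagrange multipliers is due to Huang and Neely [10].
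- Exponential super- and submartingales are the standard way to bound controlled ruin probabilities [11].
- Venkataramanan and Lin [12] showed that minimizing a Lyapunov drift optimizes an overflow exponent. Our defense rule applies this idea with the smoothing of [13].
- Our change of measure follows Graves and Lai [14], and the pattern of planning, testing and falling back follows [15].

What is new is the joint program over buffers and drills, and the proof that its value is attained.

**Notation.** Vector inequalities and $[\cdot]^+$ are coordinatewise, $\dagger$ is the transpose, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_\Sigma^2=x^\dagger\Sigma x$. Let $\mathbb S=\{\omega\in\mathbb R_+^K:\|\omega\|=1\}$ and $F(b)=\{p\ge0:\langle p,b\rangle=1\}$. The history through round $t$ is $\mathcal F_t$. Hidden constants may depend on the instance and on fixed parameters.

Events $E_\tau$ hold *with overwhelming probability* (w.o.p.) if $\mathbb P(E_\tau^c)=O(\tau^{-k})$ for every $k$. In that case the intersection of $E_t$ over $\tau^\gamma\le t\le\tau$ also holds w.o.p., for any fixed $\gamma>0$.

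## 2 A Pessimistic-Optimistic Algorithm with Buffers and Drills

We begin with the ideas behind the algorithm. Consider the static problem

$$\mathrm{OPT}=\max_x\ \mathbb E\sum_jx_j(Z(t))\,r_j(t)\quad\text{s.t.}\quad\mathbb E\sum_jx_j(Z(t))\,w_j(t)\le0,\tag{2}$$

where $x$ maps observations to distributions on $[J]$. For $q\ge0$, let

$$G_t(q)=\max_j\{r_j(t)-\langle q,w_j(t)\rangle\},\qquad g(q)=\mathbb E\,G_t(q).$$

Under Slater's condition, $\mathrm{OPT}=\min_{q\ge0}g(q)$. Let $\Lambda$ be the set of minimizers. For $\lambda\in\Lambda$, define the gaps $\Delta_j(t)=G_t(\lambda)-r_j(t)+\langle\lambda,w_j(t)\rangle\ge0$. The regret of any policy is then

$$\mathcal R(\tau):=\tau\,\mathrm{OPT}-\mathbb E\sum_{t\le\tau}r_{A(t)}(t)=\mathbb E\sum_{t\le\tau}\Delta_{A(t)}(t)-\mathbb E\langle\lambda,S(\tau)\rangle.\tag{3}$$

Thus holding a buffer $-S(\tau)=bL_\tau$ costs $\langle\lambda,b\rangle L_\tau$.

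In Model G, put

$$\varphi(\zeta)=\mathbb E\exp\big(\min_j\langle\zeta,w_j(t)\rangle\big),\qquad\mathcal A=\{\zeta\in\mathbb R_+^K\setminus\{0\}:\varphi(\zeta)\ge1\}.\tag{4}$$

For $\zeta\in\mathcal A$, the process $e^{\langle\zeta,S(t)\rangle}$ is a submartingale under every policy. The buffer is therefore lost with probability at least of order $e^{-\langle\zeta,b\rangle L_\tau}$, and we need $\langle\zeta,b\rangle\ge1$. We call $z=b$ the *plan* and $y=\lambda$ the *price vector*.

In Model L, the plan is $z=(b,n)$, where $n_jL_\tau$ is the number of plays of action $j$. The price vector is $y=(\lambda,\Delta_1,\dots,\Delta_J)$. A violation can now combine two accidents: the data hide the true costs, and then the buffer is lost. The exponents of these accidents add, which leads to

$$\mathcal A=\Big\{\Big(\ell\omega,\ \big(\tfrac12\|w_j'-w_j\|^2\big)_{j\in[J]}\Big):\ \ell\ge0,\ \omega\in\mathbb S,\ \min_j\langle\omega,w_j'\rangle\ge-\tfrac\ell2\Big\},\tag{5}$$

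where $w_j'=M'^\dagger\psi_j$ and $M'$ ranges over $\mathbb R^{d\times K}$.

In either model, a plan $z\ge0$ is *sufficient* if $\langle a,z\rangle\ge1$ for all $a\in\mathcal A$. Lemma 1 will show that in Model L, a plan with $n>0$ is sufficient exactly when $I(b,n;w)\ge1$, where

$$I(b,n;w)=\min_{\omega\in\mathbb S}\ \max_{m\in\mathbb R_+^J:\ \|m\|_1\le2\langle\omega,b\rangle}\Big\{-\sum_jm_j\langle\omega,w_j\rangle-\frac12\Big\|\sum_jm_j\psi_j\Big\|^2_{\Psi(n)^{-1}}\Big\}\tag{6}$$

and $\Psi(n)=\sum_jn_j\psi_j\psi_j^\dagger$. The maximizer $m$ tells the learner which actions to use when the buffer is threatened in direction $\omega$.

The algorithm buys the cheapest sufficient plan at its current estimated prices. It raises an alarm when its virtual queues become unusually long.

---

**Algorithm**

**Initialization.** Fix $0<\beta\le\min\{\alpha,1-\alpha\}/10$, with $\beta<\alpha-1/2$ if $\alpha>1/2$. Set $Q(1)=0$ and

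$$V_t=t^{\alpha-2\beta},\qquad h_t=t^{\alpha-\beta},\qquad H_t=\lceil t^{\alpha+\beta}\rceil,\qquad\kappa_t=\sqrt{\log(t+2)}.$$

Write $q(t)=Q(t)/V_t$ and $B(t)=\sum_{u\le t}\epsilon(u)$, where the planner below supplies $\epsilon(t)\in\mathbb R^K_+$.

For $t=1,2,\dots$:

- **LinUCB (Optimistic).** Let $\hat\theta_{t-1}$ be the ridge estimate from past rounds and $\Sigma_{t-1}$ its Gram matrix, with $\Sigma_0=I$. If action $j$ has feature $\phi$, set $\hat r_j(t)=\langle\hat\theta_{t-1},\phi\rangle+\|\phi\|_{\Sigma_{t-1}^{-1}}\log t$. In Model G, set $\check w_j(t)=w_j(t)$. In Model L, each coordinate of $\check w_j(t)$ is the analogous lower confidence bound with features $\psi_j$.
- **Alarm.** An alarm starts in round $s$ if round $s-1$ was not an alarm round and $\|Q(s)\|>2h_s$. It lasts up to, but not including, the first $t>s$ with $\|Q(t)\|\le h_t$.
- **Action.** Use the first rule that applies.
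  1. *Drill.* If the planner prescribes an action, play it.
  2. *MaxValue.* Outside alarms, maximize $\hat r_j(t)-\langle q(t),\check w_j(t)\rangle$.
  3. *Defense.* Suppose the alarm started in round $s$ and $t<s+H_s$. Let $\bar b=B(s-1)/L_s$, and let $p(t)$ be the Euclidean projection of $Q(t)/V_s$ onto $\mathcal P=\{p\ge0:\langle p,\bar b\rangle\le1\}$.
     - In Model G, minimize $\langle p(t),w_j(t)\rangle$.
     - In Model L, let $m(\cdot)$ be the sum of the maps $m_i(\cdot)$ recorded before round $s$. Let $x(t)$ be the probability vector proportional to $m(p(t)/\|p(t)\|)$. Maximize $\sum_{u\le t}x_j(u)-\sum_{u<t}\mathbb 1\{A(u)=j\}$, where $u$ runs over the defense rounds of this alarm.
  4. *Recovery.* In Model G, minimize $\langle Q(t),w_j(t)\rangle$. In Model L, with probability $t^{-\beta}$ play a uniformly random action, called a *probe*. Otherwise minimize $\langle Q(t),\bar w_j\rangle$, where $\bar w_j$ is the average cost of the probes of $j$ so far.
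- **Dual Update (Pessimistic).** Set $Q(t+1)=[Q(t)+W(t)+\epsilon(t)]^+$.

**Planner for Model G.** Let $\hat\varphi_t$ be the empirical version of $\varphi$ based on $Z(1),\dots,Z(t-1)$. Let $b(t)$ minimize $\langle q(t),b\rangle$ over those $b\in[1/\kappa_t,\kappa_t]^K$ for which $\hat\varphi_t\le1-t^{-\beta}$ on $F(b)$. If there is no such $b$, take $b(t)=\kappa_t\mathbf 1$. Set $\epsilon(t)=(L_t-L_{t-1})b(t)$. There are no drills.

**Planner for Model L.** Epoch $i$ starts in round $t_i=\min\{t:L_t\ge i^2\}$. Write $\kappa=\kappa_{t_i}$.

1. Take the sample mean rewards $\tilde r$ and least-squares costs $\tilde w$ from the first batch of epoch $i-1$. Compute $\hat y\ge0$ from $(q(t_i),\tilde r,\tilde w)$ in the way $y$ is computed from $(\lambda,r,w)$.
2. Minimize $\langle\hat y,(b,n)\rangle$ over $(b,n)\in[1/\kappa,\kappa]^{K+J}$ subject to $I(b,n;\tilde w)\ge1+1/\kappa$. If this is infeasible, take $(b,n)=\kappa\mathbf 1$.
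3. Run a batch of drills, playing each $j$ exactly $\lceil2in_j\rceil$ times. Compute least-squares costs $\hat w$ from this batch alone, and test whether $I(b,n;\hat w)\ge1$. If the test fails, set $(b,n)=\kappa\mathbf 1$, run one more batch and test once more.
4. If the last test passed, record $m_i(\omega)$ as $2i$ times a maximizer in (6) for $(b,n;\hat w)$. Otherwise record $m_i=0$. Set $\epsilon(t)=2ib$ in the last drill round of the epoch, and $\epsilon(t)=0$ in its other rounds.

---

Epoch $i$ has length of order $i^{2/\alpha-1}$, so all but finitely many epochs have room for two batches. The others are skipped. Ties are broken measurably, missing estimates are zero, and an undefined action is action 1.

## 3 Main Results: Matching Regret Bounds

### 3.1 Baselines and Assumptions

**Regret baseline.** We use (2), which may exploit everything seen before acting. Its value is at least that of the baseline in [1], and the two agree when the context determines the costs.

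**Assumption 1.** The observations are i.i.d., the reward features have norm at most 1, and the mean rewards lie in $[0,1]$. The reward noise is i.i.d., zero-mean, 1-subGaussian, and independent of the observations and the cost noise.

**Assumption 2.** In Model G, costs lie in $[-1,1]^K$. In Model L, the known vectors $\psi_j$ have norm at most 1 and span $\mathbb R^d$, and the $\xi(t)$ are i.i.d.

**Assumption 3 (Slater's condition).** For some $\delta>0$, some $x$ in (2) has expected cost at most $-\delta\mathbf 1$.

For every $p\ge0$, Assumption 3 gives

$$\mathbb E\min_j\langle p,w_j(t)\rangle\le-\delta\|p\|_1.\tag{7}$$

Hence $g(q)\ge\delta\|q\|_1$. It follows that $\Lambda$ is compact and convex, and that $\|\lambda\|_1\le1/\delta$ on $\Lambda$.

An instance is *nondegenerate* if $\Lambda$ is a single point and there is $\Delta_{\min}>0$ such that, almost surely, every gap is zero or at least $\Delta_{\min}$. The gap condition is automatic in Model L, and in Model G when $Z(t)$ has finite support.

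### 3.2 Regret and Constraint Violation Bounds

Define

$$C(\lambda)=\inf\{\langle y,z\rangle:\ z\ge0,\ \langle a,z\rangle\ge1\ \ \forall a\in\mathcal A\},\qquad C^*=\sup_{\lambda\in\Lambda}C(\lambda).\tag{8}$$

**Theorem 1.** *Under Assumptions 1–3, the algorithm is reliable in both models. Moreover,*
$$\limsup_{\tau\to\infty}\mathcal R(\tau)/L_\tau\le C^*$$
*on every nondegenerate instance, and on every instance of Model G if $\alpha>1/2$.*

**Theorem 2.** *Under Assumptions 1–3, every reliable policy satisfies*
$$\liminf_{\tau\to\infty}\mathcal R(\tau)/L_\tau\ge C^*$$
*on every instance of Model G and every nondegenerate instance of Model L. In Model G, it is enough that (1) holds on the instance in question.*

**Corollary 1.** *In Model G, $C^*\le1/(2\delta^2)$ for every $K$. There are nondegenerate instances with $K=1$ and $C^*=(1-o(1))/(2\delta^2)$ as $\delta\to0$.*

**Sharpness of the exponent in [1].** In these instances the context determines the costs, so the two baselines agree. By Theorem 2, no horizon-free policy with regret $\tilde O(\sqrt\tau)$ on them has violation probability $e^{-\Omega(\tau^\alpha)}$ for any $\alpha>1/2$.

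### 3.3 The Cost of Drills

**Corollary 2.** *In Model L, let $K=1$ and let the $\psi_j$ be the standard basis of $\mathbb R^J$. On every nondegenerate instance,*
$$C^*=\min_{j:\,w_j<0}\frac{\big(\sqrt{\Delta_j}+\sqrt{\Delta_j+\lambda|w_j|}\big)^2}{2w_j^2}.$$

For example, take three actions with $(r_j,w_j)$ equal to $(1,0.01)$, $(0.99,-0.01)$ and $(0,-1)$. The optimal solution mixes the first two equally, $\lambda=1/2$, and $\Delta_3=0.495$. Action 2 gives the value $25$ in the formula, while action 3 gives $C^*\approx1.447$. Keeping only $M'=M$ in (5) would give $0.25$, so most of the price comes from not knowing the costs.

The drills in this example are unavoidable. Let $N_j(\tau)$ count the plays of action $j$. Applying (11) and (12) below with $w'=(0.01,-0.01,-0.01)$ and $\ell=0.02$ gives

$$0.04\,\mathcal R(\tau)+0.5\,\mathbb E N_3(\tau)\ge(1-o(1))L_\tau.$$

So any reliable policy with $\limsup\mathcal R(\tau)/L_\tau<25$ plays the zero-reward action $\Omega(\tau^\alpha)$ times in expectation.

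Both corollaries are proved in Appendix G.

## 4 Proof of Theorem 1

The two parts of the theorem concern events of very different probability. For the regret, it is enough that w.o.p. there is no alarm and the prices and plans are accurate. For reliability, we must also handle wrong estimates. We show that the loss in the exponent caused by a wrong estimate is offset by the improbability of that estimate.

We start with properties of the program (8), proved in Appendix A.

**Lemma 1.**

*(a) The set $\mathcal A$ is closed and omits $0$, so sufficient plans exist. In Model G, $\log\varphi(\zeta)\le-\delta\|\zeta\|_1+\|\zeta\|_1^2/2$ for $\zeta\ge0$, and so $\|\zeta\|_1\ge2\delta$ on $\mathcal A$.*

*(b) In Model L, $I(b,n;w)=\inf_{a\in\mathcal A}\langle a,(b,n)\rangle$ whenever $b\ge0$ and $n>0$.*

*(c) If $C(\lambda)>0$, then $y/C(\lambda)$ dominates a finite convex combination of points of $\mathcal A$.*

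We will also use five elementary facts.

**(F1)** The dual update gives $S(t)\le Q(t+1)-B(t)$.

**(F2)** For large $s$, we have $B(s-1)/L_s\in[1/(2\kappa_s),2\kappa_s]^K$. Indeed, the weights $L_t-L_{t-1}$ or $2i$ used before round $s$ sum to $(1+o(1))L_s$.

**(F3)** Define the *load* of an interval as its number of drills plus its sum of $\|\epsilon(t)\|$. Uniformly in $v\le\tau$, the load of $[v,\tau]$ is at most
$$\tau^{o(1)}\big(\tau^{\alpha/2}+\tau^{\alpha-1}(\tau-v)\big).$$
In Model G this follows from $L_\tau-L_v\le(\tau-v)L_\tau/\tau$. In Model L we also use that epoch $i$ has load $O(\kappa_\tau i)$, and that the indices of the epochs meeting $[v,\tau]$ sum to $O(\sqrt{L_\tau}+L_\tau-L_v)$.

**(F4)** On a fixed interval of $N$ rounds, $\sum\|W(t)\|^2=O(N)$ except with probability $e^{-N}$. Also, $\max_{t\le\tau}\|W(t)\|\le\log\tau$ w.o.p. Both are trivial in Model G and are Gaussian tail bounds in Model L.

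**(F5)** There are $\sigma(t)\ge0$ with $\sum_{t\le\tau}\sigma(t)^2=O(\log^3\tau)$ surely, such that w.o.p., if $t$ is a MaxValue round, then

$$r_{A(t)}(t)-\langle q(t),w_{A(t)}(t)\rangle\ge G_t(q(t))-(1+\|q(t)\|)\,\sigma(t).\tag{9}$$

To see (F5), recall two results from [16]. With probability at least $1-\chi$, for all $t$,
$$\|\hat\theta_t-\theta_*\|_{\Sigma_t}\le\|\theta_*\|+\sqrt{2\log(1/\chi)+d\log(1+t/d)}.$$
Also, the played features satisfy $\sum_{t\le\tau}\|\phi_t\|^2_{\Sigma_{t-1}^{-1}}\le2d\log(1+\tau/d)$. Apply these to each regression with $\chi=e^{-(\log t)^2/4}$. Then (9) holds with $\sigma(t)$ equal to $2\sqrt K$ times the sum of the reward and cost confidence widths of the played action.

### 4.1 Regret Bound

The next two lemmas are proved in Appendices B and C.

**Lemma 2.** *For every $\eta>0$, w.o.p. round $\tau$ is not an alarm round and $\operatorname{dist}(q(\tau),\Lambda)\le\eta$.*

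**Lemma 3.** *Let $\eta>0$.*

*(a) In Model G, w.o.p. $\langle q(t),b(t)\rangle\le C^*+\eta$. If $\Lambda=\{\lambda\}$, then also $\langle\lambda,b(t)\rangle\le C^*+\eta$ w.o.p.*

*(b) On a nondegenerate instance of Model L, w.o.p. epoch $i$ has only one batch and its plan $z$ satisfies $\langle y,z\rangle\le C^*+\eta$.*

Every per-round quantity below has polynomially bounded second moment. By the Cauchy–Schwarz inequality, failures of w.o.p. events therefore contribute $O(1)$ in total to the expectations.

**Nondegenerate instances.** Let $U(t)=Q(t+1)-Q(t)-W(t)-\epsilon(t)\ge0$. Since $Q(\tau+1)\ge0$, identity (3) gives

$$\mathcal R(\tau)\le\mathbb E\sum_{t\le\tau}\Delta_{A(t)}(t)+\mathbb E\langle\lambda,B(\tau)\rangle+\mathbb E\sum_{t\le\tau}\langle\lambda,U(t)\rangle.\tag{10}$$

If $\lambda_k>0$, then Lemma 2 and (F4) give $Q_k(t)\ge\lambda_kV_t/2>\|W(t)\|$ w.o.p., so $U_k(t)=0$. The last term of (10) is therefore $O(1)$.

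In a MaxValue round with $\|q(t)-\lambda\|\le\eta\le1$, inequality (9) gives $\Delta_{A(t)}(t)\le c_0(\eta+\sigma(t))$, where $c_0$ does not depend on $\eta$. Take $c_0\eta\le\Delta_{\min}/2$. A positive gap then forces $\sigma(t)\ge\Delta_{\min}/(2c_0)$, which happens in $O(\log^3\tau)$ rounds.

Only the drills and $\langle\lambda,B(\tau)\rangle$ remain. By Lemma 3, they contribute at most $(C^*+\eta)L_\tau+O(1)$ in Model G. In Model L they contribute at most
$$\sum_{i\le\sqrt{L_\tau}}\big(2i(C^*+\eta)+O(1)\big)=(C^*+\eta+o(1))L_\tau.$$
Letting $\eta\to0$ gives the claim.

**Model G with $\alpha>1/2$.** Since $q(t)$ is $\mathcal F_{t-1}$-measurable, $\mathbb E\,G_t(q(t))\ge\mathrm{OPT}$. Lemma 2 and (9) then give

$$\mathcal R(\tau)\le-\mathbb E\sum_{t\le\tau}\langle q(t),W(t)\rangle+O\big(\sqrt{\tau\log^3\tau}\big).$$

Squaring the dual update yields

$$-\langle q(t),W(t)\rangle\le\langle q(t),\epsilon(t)\rangle+\frac{\|Q(t)\|^2-\|Q(t+1)\|^2+O(1)}{2V_t}.$$

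The squared norms have a nonpositive total, because $Q(1)=0$ and $V_t$ increases. Also $\sum_{t\le\tau}1/V_t=O(\tau^{1-\alpha+2\beta})=o(L_\tau)$. Lemma 3(a) now gives $\mathcal R(\tau)\le(C^*+\eta+o(1))L_\tau$ for every $\eta>0$.

### 4.2 Constraint Violation Bound

The next three lemmas need only Assumptions 1–3. They are proved in Appendices D–F, without using Lemmas 2 and 3.

**Lemma 4.** *For every $\eta>0$, the probability that an alarm started by round $(1-\eta)\tau$ is still running in round $\tau$ is $\exp(-\Omega(\tau^{1-2\beta}))$.*

**Lemma 5.** *Fix $\eta\in(0,1/4)$. Let $\bar b$ and $m$ be as in the defense rule for start time $s$, with $s$ large.*

*(a) In Model G, except with probability $\exp(-s^{1-3\beta})$, we have $\varphi((1-\eta)p)\le1$ for all $p\in F(\bar b)$.*

*(b) In Model L, there is an $\mathcal F_{s-1}$-measurable $D\ge0$ with $\mathbb E\,e^{(1-\eta)D}=e^{o(L_s)}$ such that, for all $\omega\in\mathbb S$,*
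$$\|m(\omega)\|_1\le2\langle\omega,B(s-1)\rangle,\qquad-\sum_jm_j(\omega)\langle\omega,w_j\rangle\ge(1-\eta)L_s-D.$$

An alarm started in round $s$ *fails* if it contains round $s+H_s$, or if $Q(t)\not\le B(s-1)$ in one of its rounds.

**Lemma 6.** *The probability that an alarm starts in round $s$ and fails is at most $e^{-(1-o(1))L_s}$.*

Suppose $S_k(\tau)>0$ with $\tau$ large. By (F1) and (F2), $Q_k(\tau+1)>B_k(\tau)>2h_{\tau+1}$. So round $\tau+1$ belongs to an alarm, and this alarm fails because $B$ is nondecreasing. Lemmas 4 and 6 give

$$\mathbb P(S(\tau)\not\le0)\le e^{-\Omega(\tau^{1-2\beta})}+\sum_{(1-\eta)\tau\le s\le\tau+1}e^{-(1-o(1))L_s}.$$

Since $1-2\beta>\alpha$ and $\eta$ is arbitrary, this is at most $e^{-(1-o(1))L_\tau}$. Summing over all later rounds preserves a bound of this form, which proves (1). ∎

## 5 Proof of Theorem 2

Fix $\lambda\in\Lambda$. Let $z(\tau)=\mathbb E[-S(\tau)]^+$ in Model G, and append the coordinates $\mathbb EN_j(\tau)$ in Model L. By (1) and the Cauchy–Schwarz inequality, $\mathbb E[S(\tau)]^+\to0$. So (3) gives

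$$\mathcal R(\tau)\ge\langle y,z(\tau)\rangle-o(1).\tag{11}$$

Take $a\in\mathcal A$. In Model L, assume that $a$ comes from a matrix $M'$ satisfying Slater's condition, which forces $\ell>0$. We claim that

$$\langle a,z(\tau)\rangle\ge(1-o(1))L_\tau.\tag{12}$$

In Model G, let $\zeta=a$ and $\mathbb P'=\mathbb P$. In Model L, let $\zeta=\ell\omega$, and let $\mathbb P'$ be the law obtained by replacing $M$ with $M'$. Put $X_t=\langle\zeta,S(t)\rangle$. By (4) or (5), $e^{X_t}$ is a $\mathbb P'$-submartingale.

Condition on $\mathcal F_\tau$ with $X_\tau\le0$. For $N>-X_\tau$, let $T$ be the first time after $\tau$ at which $X_t$ leaves $[-N,0]$. Every increment exceeds a fixed positive number with conditional probability bounded below. In Model L this is because the noise is Gaussian. In Model G it is because $\min_j\langle\zeta,w_j(t)\rangle$ has negative mean while $\varphi(\zeta)\ge1$. Hence $T<\infty$ almost surely.

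There is also a constant $c_1\ge1$, independent of $N$ and $\tau$, such that
$$\mathbb E'[e^{X_T};X_T>0\mid\mathcal F_\tau]\le c_1\,\mathbb P'(X_T>0\mid\mathcal F_\tau).$$
In Model G the increments are bounded. In Model L, $\mathbb E[e^Y\mid Y>0]$ is finite and increasing in $\mu$ for $Y\sim N(\mu,\ell^2)$, and the conditional mean of $X_t$ is bounded above for $t\le T$.

Optional stopping gives $e^{X_\tau}\le e^{-N}+c_1\mathbb P'(X_T>0\mid\mathcal F_\tau)$. Since $\zeta\ge0$, any $t$ with $X_t>0$ is a violation. Letting $N\to\infty$ and using (1) under $\mathbb P'$, we obtain

$$\mathbb E'e^{\min\{X_\tau,0\}}\le c_1e^{-(1-o(1))L_\tau}.$$

Now apply the inequality $\mathbb Ef\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log\mathbb E'e^f$ on $\mathcal F_\tau$, with $f=\min\{X_\tau,0\}\ge-\langle\zeta,[-S(\tau)]^+\rangle$. The divergence is $0$ in Model G and $\sum_j\mathbb EN_j(\tau)\|w_j'-w_j\|^2/2$ in Model L. This proves (12).

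If $C(\lambda)=0$, inequality (11) is enough. Otherwise Lemma 1(c) gives $y\ge C(\lambda)\sum_i\pi_ia_i$, with finitely many $a_i\in\mathcal A$ and positive weights $\pi_i$ summing to 1.

In Model L, we must check that (12) applies to each $a_i$. Since $\lambda$ is the unique minimizer, $g$ strictly increases from $\lambda$ in every direction $\omega\in\mathbb S$. So for each $\omega$, some action with $\Delta_j=0$ has $\langle\omega,w_j\rangle<0$. By the minimax theorem, the zero-gap actions alone satisfy Slater's condition. Each $a_i$ vanishes wherever $y$ does, so its matrix $M'$ leaves the costs of these actions unchanged. Hence $M'$ satisfies Slater's condition.

Combining (11) and (12) gives $\liminf\mathcal R(\tau)/L_\tau\ge C(\lambda)$. Taking the supremum over $\lambda\in\Lambda$ completes the proof. ∎

## 6 Conclusions and Extensions

We have shown that reliability on the sample path has an exact price, which is the cost of the cheapest sufficient combination of buffers and drills. The results are asymptotic, and we do not claim that the planners run in time polynomial in $K$.

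Three cases are not settled here: the upper bound for degenerate instances of Model G when $\alpha\le1/2$, degenerate instances of Model L, and Model L with random contexts or non-Gaussian noise.

## Appendix A. Proof of Lemma 1

**(a)** In Model G, the bound on $\log\varphi$ follows from Hoeffding's lemma and (7). Closedness then follows from continuity of $\varphi$.

In Model L, the parameters $(\ell,\omega,M')$ of a convergent sequence in $\mathcal A$ are bounded, because the $\psi_j$ span $\mathbb R^d$. Passing to a subsequence shows that the limit is in $\mathcal A$. The point $0$ would require $\ell=0$ and $w'=w$, contradicting (7).

In both models, a large multiple of $\mathbf 1$ is therefore sufficient.

**(b)** Fix $\omega$. The constraints in (5) depend on $M'$ only through $\mu=(M'-M)\omega$. We have $\|w_j'-w_j\|\ge|\langle\mu,\psi_j\rangle|$, with equality for $M'=M+\mu\omega^\dagger$. The infimum for this $\omega$ is thus

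$$\min_{\mu,\ \ell\ge0}\Big\{\ell\langle\omega,b\rangle+\tfrac12\|\mu\|^2_{\Psi(n)}:\ \langle\omega,w_j\rangle+\langle\mu,\psi_j\rangle+\tfrac\ell2\ge0\ \ \forall j\Big\}.$$

This convex program is strictly feasible, so strong duality holds. Attach multipliers $m_j\ge0$ to the constraints. Minimizing the Lagrangian over $\ell$ imposes $\|m\|_1\le2\langle\omega,b\rangle$, and minimizing over $\mu$ gives the objective in (6).

**(c)** Let $\mathcal K$ be the sum of $\operatorname{conv}\mathcal A$ and the nonnegative orthant. It is nonempty because $C(\lambda)>0$.

We first show that $\mathcal K$ is closed. By Carathéodory's theorem, each term of a convergent sequence in $\mathcal K$ dominates a convex combination of a fixed number of points of $\mathcal A$. Pass to a subsequence on which the weights converge. The points with positive limiting weight are bounded, so they converge in $\mathcal A$ along a further subsequence. The other points are nonnegative and can be dropped.

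If $y/C(\lambda)\notin\mathcal K$, strict separation gives $z\ge0$ with
$$0\le\langle y,z\rangle/C(\lambda)<v:=\inf_{a\in\mathcal A}\langle a,z\rangle.$$
Then $z/v$ is sufficient and costs less than $C(\lambda)$, a contradiction. ∎

## Appendix B. Proof of Lemma 2

Let $\Phi(t)=\operatorname{dist}(Q(t),V_t\Lambda)$ and $\tau_0=\lceil\tau^{\alpha/2}\rceil$. We first show that w.o.p.

$$\Phi(\tau)\le\Phi(u)+2\eta V_\tau\quad\text{for every }u\le\tau\text{ such that }[u,\tau)\text{ has no alarm round}.\tag{13}$$

By convexity of $g$ and compactness of $\Lambda$, there is $\gamma>0$ such that $g(q)-\mathrm{OPT}\ge\gamma\operatorname{dist}(q,\Lambda)$ whenever $q\ge0$ and $\operatorname{dist}(q,\Lambda)\ge\eta$. Work on the event that $\|W(t)\|\le\log\tau$ for all $t\le\tau$ and that (9) holds in all MaxValue rounds of $[\tau_0,\tau]$.

Call $t$ *regular* if it is a MaxValue round with $t\ge\tau_0$ and $\Phi(t)>\eta V_t$. This is decided by $\mathcal F_{t-1}$. In a regular round, write $q=q(t)$, let $\lambda$ be the point of $\Lambda$ nearest to $q$, and let $\nu=(q-\lambda)/\|q-\lambda\|$. Projection onto the orthant is nonexpansive, and

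$$\|x+x'\|\le\|x\|+\frac{\langle x,x'\rangle}{\|x\|}+\frac{\|x'\|^2}{2\|x\|}\qquad(x\ne0).\tag{14}$$

With $\iota(t)=\|\epsilon(t)\|+(V_{t+1}-V_t)/\delta$, it follows that

$$\Phi(t+1)-\Phi(t)\le\langle\nu,W(t)\rangle+\frac{\log^2\tau}{2\eta V_{\tau_0}}+\iota(t).$$

Subtracting (9) from $r_{A(t)}(t)-\langle\lambda,w_{A(t)}(t)\rangle\le G_t(\lambda)$ gives

$$\langle\nu,w_{A(t)}(t)\rangle\le\frac{G_t(\lambda)-G_t(q)}{\|q-\lambda\|}+O(\sigma(t)).$$

The fraction is bounded, and its conditional mean is at most $-\gamma$. So in a regular round,
$$\Phi(t+1)-\Phi(t)\le-\gamma+Y_t+O(\sigma(t))+o(1)+\iota(t),$$
where $Y_t$ is a martingale difference with bounded subGaussian parameter. In any other round, set $Y_t=0$ and use $\Phi(t+1)-\Phi(t)\le\log\tau+\iota(t)$.

By a Chernoff bound and a union bound, w.o.p. $\sum_{v\le t<\tau}Y_t\le\gamma(\tau-v)/4+\log^2\tau$ for all $v\le\tau$. By (F5), the $O(\sigma(t))$ terms over $[v,\tau)$ sum to at most $\gamma(\tau-v)/4+O(\log^3\tau)$.

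Let $v$ be the last round of $[u,\tau]$ with $\Phi(v)\le\eta V_v$, or $v=u$ if there is none. Every round of $(v,\tau)$ is regular, a drill, or earlier than $\tau_0$. Using (F3) and $V_\tau-V_v\le(\tau-v)V_\tau/\tau$, we get

$$\Phi(\tau)\le\Phi(v)-(\gamma/2-o(1))(\tau-v)+\tau^{\alpha/2+o(1)}.$$

The last term is $o(V_\tau)$, which proves (13).

Suppose an alarm starts in round $\tau$. The first round $u$ of the preceding alarm-free stretch has $\|Q(u)\|\le h_u$. Then (13) gives $\|Q(\tau)\|\le h_\tau+O(V_\tau)<2h_\tau$, which is impossible. So w.o.p. no alarm starts in round $\tau$, and hence w.o.p. none starts in $[\tau_0/2,\tau]$.

By Lemma 4, w.o.p. no earlier alarm reaches $\tau_0$. We may therefore apply (13) with $u=\tau_0$. Since $\Phi(\tau_0)\le\tau^{\alpha/2+o(1)}$, this gives $\Phi(\tau)\le3\eta V_\tau$. As $\eta$ is arbitrary, the lemma follows. ∎

## Appendix C. Proof of Lemma 3

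Call a plan $z$ *strict* if $z>0$ and $\inf_{a\in\mathcal A}\langle a,z\rangle>1$. Slightly enlarging a nearly optimal plan shows that each $\lambda\in\Lambda$ has a strict plan of cost less than $C^*+\eta/2$.

We also use the following observation. For any $\eta'>0$, if $\hat y\ge0$ is close enough to $y$, then $y\le(1+\eta')\hat y$. Hence

$$\langle y,z\rangle\le(1+\eta')\langle\hat y,z\rangle\quad\text{for all }z\ge0.\tag{15}$$

**(a)** On $\{p\ge0:\|p\|_1\le\kappa_t\}$, the summands of $\hat\varphi_t$ are bounded by $e^{\kappa_t}=t^{o(1)}$ and are $e^{\kappa_t}$-Lipschitz in the $\ell_1$ norm. Hoeffding's inequality on a net of polynomial size gives

$$\mathbb P\Big(\sup_{p\ge0,\ \|p\|_1\le\kappa_t}|\hat\varphi_t(p)-\varphi(p)|>t^{-\beta}\Big)\le\exp\big(-t^{1-2\beta-o(1)}\big).\tag{16}$$

If $b^0$ is strict, then $F(b^0)$ is compact and disjoint from $\mathcal A$, so $\max_{F(b^0)}\varphi<1$. By (16), $b^0$ is w.o.p. available to the planner.

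The open sets $\{q:\langle q,b^0\rangle<C^*+\eta/2\}$, with $b^0$ strict, cover the compact set $\Lambda$. Finitely many of them therefore cover a neighborhood of $\Lambda$. By Lemma 2, w.o.p. $\langle q(t),b(t)\rangle\le C^*+\eta/2$. The second assertion follows from (15).

**(b)** Each batch in epochs $i-1$ and $i$ plays every action $\Omega(i/\kappa)$ times. So w.o.p. all errors in $\tilde r$, $\tilde w$ and $\hat w$ are at most $i^{-1/3}$. From (6),
$$|I(b,n;w')-I(b,n;w'')|\le2\|b\|\max_j\|w_j'-w_j''\|.$$
On the planner's box, the values of $I$ at $w$, $\tilde w$ and $\hat w$ thus differ by $O(\kappa i^{-1/3})=o(1/\kappa)$.

By Lemma 1(b), a fixed strict plan of cost less than $C^*+\eta/2$ is then available in step 2. The chosen plan also passes the first test. By Lemma 2, w.o.p. $\hat y$ lies within any fixed distance of $y$. The optimality of the chosen plan for $\hat y$, together with (15), gives the claim. ∎

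## Appendix D. Proof of Lemma 4

By a union bound, it suffices to treat an alarm that starts in a fixed round $s\le(1-\eta)\tau$ and covers $[s,\tau]$. Let $v=s+\lceil\tau^{1-\beta}\rceil$ and $\omega(t)=Q(t)/\|Q(t)\|$, with $\omega(t)=0$ if $Q(t)=0$. Outside an event of probability $\exp(-\Omega(\tau^{1-2\beta}))$, the following three statements hold for such an alarm.

1. We have $\sum_{t\le\tau}\|W(t)\|^2=O(\tau)$. This is (F4).
2. The sum $\sum_{v\le t<\tau}\langle\omega(t),W(t)\rangle$ exceeds the sum of the conditional means of its terms by at most $\tau^{1-\beta}$. This is Azuma's inequality for subGaussian increments.
3. In Model L, $\|\bar w_j-w_j\|\le\delta/4$ for every $j$ from round $v$ onward.

For the third statement, $H_s=O(\tau^{\alpha+\beta})$ and (F3) show that $[s,v)$ contains at least $\tau^{1-\beta}/2$ recovery rounds. By a Chernoff bound, every action is probed at least $n_0=\tau^{1-2\beta}/(4J)$ times before round $v$. The probe costs of an action are i.i.d. Gaussian. So all its running averages over at least $n_0$ probes are $\delta/4$-accurate, except with probability $e^{-\Omega(n_0)}$.

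Since $\|Q(s-1)\|\le2h_\tau$, the first statement and the Cauchy–Schwarz inequality give
$$\|Q(v)\|\le2h_\tau+O\big(\sqrt{\tau\cdot\tau^{1-\beta}}\big)+\tau^{\alpha+o(1)}=o(\tau).$$

By (7) and the third statement, $\langle\omega(t),W(t)\rangle$ has conditional mean at most $-\delta/3$ in every recovery round from $v$ onward. The other rounds of $[v,\tau)$ are $o(\tau)$ drills, in which this mean is bounded. Summing (14) over $[v,\tau)$ and using $\|Q(t)\|>h_v$, we obtain

$$0\le\|Q(\tau)\|\le o(\tau)-\tfrac\delta3(\tau-v)+O(\tau/h_v)\le-\big(\tfrac{\delta\eta}{3}-o(1)\big)\tau.$$

This is impossible for large $\tau$. ∎

## Appendix E. Proof of Lemma 5

**(a)** Except with probability $\exp(-s^{1-3\beta})$, the supremum in (16) is at most $t^{-\beta}$ for every $t\in[s^{1-\beta},s)$. We claim that each such $b(t)$ is then sufficient.

For the default $\kappa_t\mathbf 1$, this follows from Lemma 1(a). Otherwise $\varphi\le1$ on $F(b(t))$. Along each ray from the origin, $\varphi$ is convex and is below 1 at nonzero points near the origin. So $\varphi(\zeta)<1$ whenever $\zeta\ne0$ and $\langle\zeta,b(t)\rangle<1$, which is sufficiency.

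These rounds carry weight $(1-o(1))L_s$ in $B(s-1)$. Hence $\langle\zeta,\bar b\rangle>1-\eta$ for all $\zeta\in\mathcal A$, and so $(1-\eta)p\notin\mathcal A$ for $p\in F(\bar b)$.

**(b)** The first inequality holds for each epoch by the constraint in (6), and it is additive over epochs.

For a batch that plays action $j$ exactly $N_j$ times, call $\frac12\sum_jN_j\|\hat w_j-w_j\|^2$ its *error*. The design is fixed when the batch starts. Given the history at that time, the error therefore has the law of $\frac12\chi^2_{dK}$.

Let $D_i$ be the total error of epoch $i$, and let $D$ be the sum of $D_i$ over the epochs recorded before round $s$. At most $\sqrt{L_s}$ epochs have started by then, each with at most two batches. Successive conditioning gives
$$\mathbb E\,e^{(1-\eta)D}\le\eta^{-dK\sqrt{L_s}}=e^{o(L_s)}.$$

It remains to show that, for all $i$ beyond a deterministic constant and all $\omega\in\mathbb S$,

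$$-\sum_jm_{i,j}(\omega)\langle\omega,w_j\rangle\ge2i-D_i.\tag{17}$$

Suppose the last test passed. Let $m'$ be the maximizer in (6), let $\bar\psi=\sum_jm_j'\psi_j$, and let $\mu=(\hat M-M)\omega$, where $\hat M$ is the least-squares matrix. Then

$$-\sum_jm_j'\langle\omega,w_j\rangle\ge1+\tfrac12\|\bar\psi\|^2_{\Psi(n)^{-1}}+\langle\mu,\bar\psi\rangle\ge1-\tfrac12\|\mu\|^2_{\Psi(n)}.$$

Multiplying by $2i$ and using $2in_j\le N_j$ gives (17). This case is valid for every $i$.

Suppose instead that both tests failed, so that $m_i=0$. We must show that $D_i\ge2i$. If not, the second batch has $\|\hat w_j-w_j\|\le\sqrt{2/\kappa}\le\delta/2$ for all $j$, once $i$ is large. Let $x$ be the distribution in Assumption 3. For large $i$, the choice $m'=4x/\delta$ is admissible in (6) with $(b,n)=\kappa\mathbf 1$. Its value is at least $2-O(1/\kappa)\ge1$ for every $\omega$. So the second test passed, a contradiction.

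Summing (17) gives the lower bound $(1-o(1))L_s-D$, since the finitely many early epochs lose only $O(1)$. ∎

## Appendix F. Proof of Lemma 6

Fix $\eta\in(0,1/4)$, and drop the subscript $s$ from $L,V,h,H,\kappa$. In Model G, put $D=0$ and assume the event of Lemma 5(a), which belongs to $\mathcal F_{s-1}$. Condition on $\mathcal F_{s-1}$, suppose an alarm starts in round $s$, and let
$$\rho=1-2\eta-D/L.$$
Until the last step, assume that $\rho\ge\eta$.

**Step 1: the Lyapunov function.** For $Q\in\mathbb R^K$, let
$$f(Q)=\max_{p\in\mathcal P}\Big\{\langle p,Q\rangle-\frac V2\|p\|^2\Big\}\ge0.$$
Its gradient is the projection of $Q/V$ onto $\mathcal P$. The gradient is $(1/V)$-Lipschitz, and by (F2) it has norm at most $2\kappa$. Setting a coordinate to zero preserves membership in $\mathcal P$, so $f([Q]^+)=f(Q)$. Define $p(t)=\nabla f(Q(t))$ in drill rounds as well. Then

$$f(Q(t+1))\le f(Q(t))+\langle p(t),W(t)\rangle+\frac{\|W(t)\|^2}{2V}+2\kappa\|\epsilon(t)\|.\tag{18}$$

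During the alarm, $\langle Q(t),\bar b\rangle\ge h/(2\kappa)>V$. Hence $p(t)\in F(\bar b)$, and in particular $\|p(t)\|_1\ge1/(2\kappa)$.

**Step 2: an exponential supermartingale.** In a defense round, let $X_t=\langle p(t),W(t)\rangle$ in Model G, and let $X_t=\langle p(t),\sum_jx_j(t)w_j+\xi(t)\rangle$ in Model L. We claim that, for a deterministic $\nu=\Omega(\kappa^{-2})$,

$$\mathbb E[e^{\rho X_t}\mid\mathcal F_{t-1}]\le e^{-\nu}.\tag{19}$$

Write $p=p(t)$. In Model G, the function $\Upsilon(u)=\log\varphi(up)$ is convex and $\Upsilon(1-\eta)\le0$. At $u_0=\min\{1/2,\delta/\|p\|_1\}$, Lemma 1(a) gives $\Upsilon(u_0)\le-\frac\delta2\min\{\|p\|_1/2,\delta\}$. By convexity, $\Upsilon(1-2\eta)\le\eta\Upsilon(u_0)$, which proves (19).

In Model L, apply Lemma 5(b) with $\omega=p/\|p\|$. We have $\langle\omega,B(s-1)\rangle=L/\|p\|$ and $(1-\eta)L-D=(\rho+\eta)L>0$. So $x(t)$ is well defined, and
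$$\Big\langle p,\sum_jx_j(t)w_j\Big\rangle\le-\frac{\rho+\eta}2\|p\|^2.$$
The logarithm of the left side of (19) is therefore at most $-\rho\eta\|p\|^2/2\le-\eta^2\|p\|^2/2$.

**Step 3: the remaining terms.** By (F4), outside an event of unconditional probability at most $e^{-H}$, the sum of $\|W(t)\|^2$ over $[s-1,s+H]$ is $O(H)$. By (F3), this interval has load at most $s^{\alpha-5\beta+o(1)}$. This gives the following bounds when we sum (18).

- The initial value $f(Q(s))$ is at most $s^{\alpha-\beta+o(1)}$, because $\|Q(s-1)\|\le2h$.
- The quadratic terms sum to $O(H/V)=O(s^{3\beta})$.
- The terms $2\kappa\|\epsilon(t)\|$ sum to at most $s^{\alpha-5\beta+o(1)}$.
- By the Cauchy–Schwarz inequality, the terms $\langle p(t),W(t)\rangle$ of the drills sum to at most $s^{\alpha-2\beta+o(1)}$.

In Model L there is also a rounding error. Consider the lags $\sum_u(x_j(u)-\mathbb 1\{A(u)=j\})$, summed over the defense rounds so far. The chosen action has a positive lag before 1 is subtracted, so all lags exceed $-1$. They sum to zero, so all are less than $J$. Summation by parts now bounds every partial sum of $\langle p(t),W(t)\rangle-X_t$ over defense rounds by

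$$O\Big(\kappa+\sum_t\|p(t+1)-p(t)\|\Big)=O\Big(\kappa+\frac1V\sum_t\big(\|W(t)\|+\|\epsilon(t)\|\big)\Big)=O(s^{3\beta}).$$

All these terms are $o(L)$. So for large $s$, every round $t\le s+H$ of the alarm satisfies

$$f(Q(t))\le\frac{\eta L}2+\sum_{u<t}X_u,\tag{20}$$

where the sum is over the defense rounds of the alarm.

**Step 4: failure.** Suppose $Q_k(t)>L\bar b_k$ in an alarm round $t\le s+H$. Taking $p$ to be $1/\bar b_k$ times the $k$th unit vector shows that $f(Q(t))\ge L-2\kappa^2V$. By (20), $\sum_{u<t}X_u\ge(1-\eta)L$.

Suppose instead that round $s+H$ belongs to the alarm. There have then been at least $H/2$ defense rounds. Since $f\ge0$, inequality (20) gives $\sum_u(\rho X_u+\nu)\ge\nu H/2-L\ge L$.

In either case, the supermartingale $\exp\big(\sum_u(\rho X_u+\nu)\big)$ from (19) reaches $e^{\rho(1-\eta)L}$. By Ville's inequality, it does so with conditional probability at most $e^{-\rho(1-\eta)L}$. The weaker bound $e^{-(\rho-\eta)(1-\eta)L}$ also covers the case $\rho<\eta$, where it exceeds 1. Taking expectations, we obtain

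$$\mathbb P(\text{an alarm starts in round }s\text{ and fails})\le e^{-H}+e^{-s^{1-3\beta}}+e^{-(1-3\eta)(1-\eta)L}\,\mathbb E\,e^{(1-\eta)D}.$$

The last expectation is $e^{o(L)}$ by Lemma 5. Letting $\eta\to0$ completes the proof. ∎

## Appendix G. Proofs of the Corollaries

**Corollary 1.** By Lemma 1(a), the plan $b=\mathbf 1/(2\delta)$ is sufficient. Its cost is $\|\lambda\|_1/(2\delta)\le1/(2\delta^2)$.

For tightness, let $\delta<1/2$ and let the context be a uniform sign $c$. Take two actions with rewards $0$ and $1$, and with costs
$$w_1=-\delta+(1-\delta)c,\qquad w_2=w_1+\delta+\delta^2.$$
Then $g(q)=\delta q+[1-(\delta+\delta^2)q]^+$, whose unique minimizer is $\lambda=1/(\delta+\delta^2)$. Also $\mathcal A=[\zeta^*,\infty)$, where $\zeta^*>0$ solves $\cosh((1-\delta)\zeta^*)=e^{\delta\zeta^*}$. As $\delta\to0$, we have $\zeta^*=(2+o(1))\delta$. Hence $C^*=\lambda/\zeta^*=(1-o(1))/(2\delta^2)$. ∎

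**Corollary 2.** For $K=1$, the admissible pairs $(\ell,w')$ in (5) form a polyhedron, and each coordinate of the resulting point is convex in $(\ell,w')$. So the set of vectors that dominate a point of $\mathcal A$ is convex.

If $y/C$ belongs to this set for some $C>0$, then $C^*\ge C$. Conversely, if $C^*>0$, then $y/C^*$ belongs to it by Lemma 1(c).

Since the $w_j'$ can be chosen separately, $y/C$ belongs to the set exactly when
$$w_j+\sqrt{2\Delta_j/C}+\lambda/(2C)\ge0\quad\text{for all }j.$$
This is automatic if $w_j\ge0$. If $w_j<0$, solving the quadratic inequality in $\sqrt C$ shows that it is equivalent to
$$\sqrt C\le\frac{\sqrt{2\Delta_j}+\sqrt{2\Delta_j+2\lambda|w_j|}}{2|w_j|}.$$
Squaring and taking the minimum over $j$ gives the formula. ∎
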